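# Stable Fixed Points of the Factorized Power Method for Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-likelihood quantum state tomography can be run on a thin factor $F$ of the density matrix $FF^\dagger$ by a power method with no step size. The objective is nonconvex and singular, so the points at which this method can settle need not be good estimates. We first show that, for arbitrary measurements, its linearly stable fixed points are exactly the second-order critical points of the likelihood. We then consider $N$ copies of a state in dimension $D$, each measured in a Haar-random basis. If the factor has at least one more column than the rank of the state, then with high probability every stable fixed point has operator-norm error $\sqrt{D/N}$, up to logarithmic factors. The bound does not depend on the spectrum or on the number of extra columns. It gives the optimal nonadaptive sample complexity up to logarithms, and it follows from an oracle inequality valid for every state and every factor with at least two columns. Finally, for pure states and exact data from any 3-design, two columns exclude spurious stable fixed points, whereas one column may not.

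## 1 Introduction

Quantum state tomography (QST) estimates a density matrix $\rho^\star\in\mathbb C^{D\times D}$ from measurements on $N$ copies, where $D=d^n$ for $n$ qudits. If $\rho^\star$ has rank $r^\star$, nonadaptive single-copy measurements need about $D(r^\star)^2/\epsilon^2$ copies for trace-norm error $\epsilon$ [1]. Projected least squares attains this rate with Haar-random measurements [2]. Maximum-likelihood estimation (MLE) is the usual choice in experiments, but its analysis at low-rank states is delicate even asymptotically [3].

Qin, Lukens, Kirby and Zhu [4] write $\rho=FF^\dagger$ with $F\in\mathbb C^{D\times r}$. They maximize the likelihood by a power method (PM) that replaces $F$ with its normalized gradient. We call $r$ the *width*. At full width this is the $R\rho R$ iteration, which can cycle [5] and has spurious fixed points; the latter are studied by Oberender [6], who also records the factorized form. The PM performs well at small widths in the simulations of [4], but the recovery theorem there concerns global least-squares minimizers. Other solvers for the factorized likelihood appear in [7, 8], with optimality guarantees that require sufficiently large width.

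For least squares, recovery bounds are known for all second-order critical points [9, 10, 11]. The closest work on the likelihood is by McRae [12]. He proves a deterministic inequality at second-order critical points of the Poisson loss when $r\ge2$, and leaves its statistical consequences to future work. His statistical results concern the amplitude loss and rank-one signals. The usual transfer from the population landscape [13] does not apply here, because the derivatives of the log-likelihood have poles. For nonsmooth losses, that transfer can in fact fail [14].

In this paper we ask: *at which points can the PM settle, and how accurate is the worst of them?*

Our first contribution identifies these points. Although the PM corresponds to an infinite step size, it is linearly stable at every local maximum of the likelihood and unstable at every strict saddle (Theorem 1).

Our second and main contribution bounds the error at all stable fixed points under Haar-random measurements (Theorem 2). Width $r^\star+1$ already gives the optimal rate up to logarithms, with no condition number, and any larger width gives the same rate. The result holds in operator norm and extends to states that are not of low rank. To our knowledge, it is the first near-optimal statistical guarantee for all local maxima of a low-rank factorized tomographic likelihood. Theorem 3 gives an exact-data counterpart for 3-designs, which include random Clifford measurements on qubits.

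## 2 Fixed Points of the Power Method

### 2.1 Factorized likelihood

Pool the observed outcomes into operators $A_k\succeq0$ with frequencies $\hat p_k>0$ summing to one. On the sphere $\{F\in\mathbb C^{D\times r}:\|F\|_F=1\}$, put $q_k=\operatorname{tr}(A_kFF^\dagger)$ and

$$
L(F)=\sum_k\hat p_k\log q_k,\qquad R=\sum_k\frac{\hat p_k}{q_k}A_k,\qquad T(F)=\frac{RF}{\|RF\|_F}.
$$

We consider only factors with $L(F)>-\infty$. The PM is $F_{t+1}=T(F_t)$. For matrices, $\|\cdot\|$ is the operator norm.

### 2.2 Stability

**Definition 1.** A fixed point of $T$ is *stable* if the derivative of $T$ there has spectral radius at most one. A factor is *second-order critical* if the gradient of $L$ on the sphere vanishes and its Hessian on the sphere is negative semidefinite.

Spectral radius one must be allowed, because $T(FU)=T(F)U$ for unitary $U$.

**Theorem 1.**

1. *For any data and any width, the stable fixed points are exactly the second-order critical points.*
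2. *Suppose that $A_k=u_ku_k^\dagger$, that there are at least $D$ outcomes, and that any $D$ of the $u_k$ are linearly independent. From a normalized complex Gaussian start, the PM is almost surely defined at all steps and does not converge to an unstable fixed point.*

Appendix A contains the proof. It pairs each direction $Z$ with $\mathrm iZ$, a classical device in Morse theory on complex manifolds [15]. Part 2 adapts the saddle-avoidance argument of [16].

Complex factors are essential. With real factors, two equally frequent outcomes along $(a,\pm1)^\top$, $0<a<1$, make $(1,0)^\top$ a local maximum at which $T$ has derivative $-1/a^2$.

## 3 Recovery Guarantees for Stable Fixed Points

### 3.1 Haar-random measurements

Measure each of $N\ge D\ge2$ copies in its own independent Haar-random basis. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\rho^\star$. All eigenvalue lists are padded with zeros. Define

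$$
\tau=\sqrt{D/N},\qquad \varepsilon_r=\max\Big\{\sigma_{r+1},\ \frac1r\sum_{j>r}\sigma_j\Big\}.
$$

The number $\varepsilon_r$ is the operator-norm distance from $\rho^\star$ to the states of rank at most $r$. Weyl's inequality gives the lower bound, and spreading the tail mass evenly over the top $r$ eigenvalues attains it.

**Theorem 2.** *There are universal constants $C,c$ such that, for every state $\rho^\star$, the following holds with probability at least $1-N^{-D}$. For every $r\ge2$ and every stable fixed point $F$ of width $r$, the state $\rho=FF^\dagger$ satisfies*

$$
\|\rho-\rho^\star\|\le C\log^c(2N)\Big(\tau+\varepsilon_r+\min\big\{\sigma_r,\ \tau\sqrt{\sigma_{r-1}/\sigma_r}\big\}\Big),\tag{1}
$$

*where the minimum is zero if $\sigma_r=0$. Moreover, if $\lambda_r$ is the $r$-th largest eigenvalue of $\rho$, then*

$$
\|\rho-\rho^\star\|\le C\log^c(2N)\,(\tau+\lambda_r).\tag{2}
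$$

Appendix B contains the proof. From now on, $\Lambda$ denotes a factor $C\log^c(2N)$ whose universal constants may change between occurrences, and $a\lesssim b$ means $a\le\Lambda b$.

**One spare column.** If $r>r^\star$, only $\tau$ remains in Eq. (1). The matrix $\rho^\star-\rho$ is traceless and has at most $r^\star$ positive eigenvalues, so

$$
\|\rho-\rho^\star\|\lesssim\sqrt{D/N},\qquad \|\rho-\rho^\star\|_F\lesssim\sqrt{r^\star D/N},\qquad \|\rho-\rho^\star\|_1\lesssim r^\star\sqrt{D/N}.
$$

Thus every local maximum matches the lower bound of [1] up to logarithms.

**Exact width.** If $r=r^\star\ge2$, the only loss is the factor $\sqrt{\sigma_{r-1}/\sigma_r}$, which involves the last two nonzero eigenvalues. For every spectrum, the minimum in Eq. (1) is at most $\tau^{2/3}$.

**Unknown rank.** Equation (2) uses only the output. It shows that the width was large enough whenever $\lambda_r\le\tau$. Any MLE over all density matrices has a factor of width $D+1$, which is stable and has $\lambda_r=0$. Hence the unconstrained MLE has operator-norm error $\lesssim\sqrt{D/N}$ for every state.

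The proof has two main ideas. First, the truncated derivatives at any width are averages of derivatives at width three. Uniform concentration therefore costs $O(D)$ parameters rather than $O(Dr)$. This step borrows the Gaussian rounding used for products of quadratic forms [17, 18].

Second, stability itself controls the samples near the poles. The second-order condition for a single column may give these samples almost no weight, but the conditions for any two columns together give them full weight.

### 3.2 Spherical 3-designs

A 3-design POVM has elements $A_k=Dw_kv_kv_k^\dagger$, where the unit vectors $v_k$ and probabilities $w_k$ reproduce the Haar average of $(vv^\dagger)^{\otimes3}$. Let $\sigma_{\min}$ be the least nonzero eigenvalue of $\rho^\star$.

**Theorem 3.** *Take any 3-design POVM with exact frequencies $\hat p_k=\operatorname{tr}(A_k\rho^\star)$. If $r\ge1+1/\sigma_{\min}$, every stable fixed point satisfies $FF^\dagger=\rho^\star$. In particular, width two suffices for all pure states. At width one, there are a 3-design and a pure state for which a stable fixed point has fidelity zero.*

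The proof, in Appendix C, combines McRae's inequality [12] with a lower bound on the $\chi^2$ divergence. For a flat spectrum, the sufficient width is again $r^\star+1$.

## 4 Conclusion

Under Haar-random measurements, one spare column makes every stable fixed point of the PM statistically optimal up to logarithms. By Theorem 1, the guarantee also covers any other solver that returns a second-order critical point.

We have not proved that the PM converges, and we have not optimized the logarithmic factors. Theorem 2 assumes one shot per basis. It makes no claim at width one or for the tensor-network and neural factors of [4].

## Appendix A: Proof of Theorem 1

Use the real inner product $\langle Z,Z'\rangle=\operatorname{Re}\operatorname{tr}(Z^\dagger Z')$. The map $\Phi(F)=RF=\frac12\nabla L(F)$ is homogeneous of degree $-1$, and $\langle F,\Phi(F)\rangle=1$. Hence fixed points of $T$ and critical points on the sphere are both characterized by $RF=F$.

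Let $H=\frac12\nabla^2L(F)$ at such a point. It is symmetric, and $HF=-F$ by homogeneity. On the tangent space, the derivative of $T$ is $H$ and the spherical Hessian of $L$ is $2(H-I)$. So second-order criticality is equivalent to $H\preceq I$ on the whole space, and stability implies it.

Conversely,

$$
\langle Z,HZ\rangle=\sum_k\hat p_k\Big[\frac{\operatorname{tr}(Z^\dagger A_kZ)}{q_k}-\frac{2(\operatorname{Re}\operatorname{tr}(Z^\dagger A_kF))^2}{q_k^2}\Big].
$$

By Cauchy–Schwarz,

$$
\frac{\langle Z,HZ\rangle+\langle \mathrm iZ,H(\mathrm iZ)\rangle}2=\sum_k\hat p_k\Big[\frac{\operatorname{tr}(Z^\dagger A_kZ)}{q_k}-\frac{|\operatorname{tr}(Z^\dagger A_kF)|^2}{q_k^2}\Big]\ge0.\tag{3}
$$

Thus $H\preceq I$ forces $H\succeq-I$. This proves part 1.

For later use, suppose $A_k=u_ku_k^\dagger$. For a unit vector $w\in\mathbb C^r$, put

$$
q(u)=\|F^\dagger u\|^2,\qquad \ell_w(u)=\frac1q-\frac{|u^\dagger Fw|^2}{q^2}\ge0.
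$$

Taking $Z=hw^\dagger$ in Eq. (3) shows that a stable fixed point satisfies

$$
\sum_k\hat p_k\,\ell_w(u_k)\,u_ku_k^\dagger\preceq I\quad\text{for all unit }w.\tag{4}
$$

In particular, $R\preceq I$ if $F$ has a nontrivial kernel.

For part 2, use the coordinates $y_j=F^\dagger u_j$, $j\le D$. Replace $y_j$ by $\epsilon y_j$ for $j<D$ and let $\epsilon\to0$. At points where all $y_j\neq0$, the Hessian of the rescaled $L$ tends to that of

$$
\sum_{j<D}\hat p_j\log\|y_j\|^2+\Big(\sum_{k\ge D}\hat p_k\Big)\log\|y_D\|^2.
$$

This limit is nonsingular, since the Hessian of $\log\|y\|^2$ has eigenvalues $\pm2/\|y\|^2$. The Jacobian determinant of $\Phi$ is therefore a nonzero rational function. It follows that preimages of null sets under $\Phi$ are null, and by homogeneity the same holds for $T$. In particular, almost every orbit avoids the set where $L=-\infty$.

Near an unstable fixed point, $T$ is a symmetric linear map plus a map with arbitrarily small Lipschitz constant. Suppose the difference of two nearby points has a larger component in the expanding subspace than in its complement. While both orbits stay nearby, this remains true and that component grows geometrically. Hence the points whose orbits stay nearby forever lie on a Lipschitz graph of positive codimension, which is null.

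Countably many such neighborhoods cover the unstable fixed points. The union of all iterated preimages of their graphs is null, which proves part 2. ∎

## Appendix B: Proof of Theorem 2

An outcome is a unit vector $v$ with density $Dv^\dagger\rho^\star v$ relative to the uniform measure. Rescaling outcomes does not change $T$. We may therefore attach independent radii and assume that the data $u_1,\dots,u_N$ have density $u^\dagger\rho^\star u$ relative to $\mathcal{CN}(0,I)$. Write $\mathbb E$, $\mathbb E_\star$ and $\mathbb E_N$ for the standard Gaussian, data and empirical averages.

For a factor $F$, let $e_j$ be an eigenbasis of $\rho=FF^\dagger$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Matrix entries always refer to this basis. Under $\mathbb E$, the variables $\xi_j=|e_j^\dagger u|^2$ are independent standard exponentials, and $q=\sum_j\lambda_j\xi_j$. For functions of $\xi$ alone, the density of the data may be replaced by $\sum_j\rho^\star_{jj}\xi_j$.

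### B.1 Gaussian integrals

Define

$$
\mathcal I X=\mathbb E\Big[\frac{u^\dagger Xu}{q+\tau}\,uu^\dagger\Big],\qquad V=\mathbb E_\star\frac1{(q+\tau)^2}.
$$

For $t\ge0$, put $c_j=(1+t\lambda_j)^{-1}$, $C_t=\operatorname{diag}(c_j)$ and $d\nu=e^{-\tau t}\det C_t\,dt$. The weight $e^{-tq}$ turns $\mathcal{CN}(0,I)$ into $\det C_t$ times $\mathcal{CN}(0,C_t)$. Writing negative powers of $q+\tau$ as Laplace integrals and applying Wick's formula gives

$$
\mathcal IX=\int\big(C_tXC_t+\operatorname{tr}(C_tX)C_t\big)\,d\nu,\qquad V=\int t\operatorname{tr}(C_t\rho^\star)\,d\nu.\tag{5}
$$

Circular complex Gaussians satisfy $\mathbb E\prod_{a=1}^m|g_a|^2\le m!\prod_a\mathbb E|g_a|^2$ by Hölder's inequality. Since $C_t\preceq I$, the same representation gives, for unit $h,h'$,

$$
\mathbb E_\star\frac{|h^\dagger u|^2}{(q+\tau)^2}\le2V,\qquad \mathbb E_\star\frac{|h^\dagger u|^2|h'^\dagger u|^2}{(q+\tau)^2}\le6V.\tag{6}
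$$

Set

$$
m_0=\int d\nu,\quad m_j=\int c_j\,d\nu,\quad K_{jl}=\int c_jc_l\,d\nu,\quad J_{jl}=\int(1-c_j)(1-c_l)\,d\nu.
$$

We have $c_j\ge e^{-t}$ and $e^{-t}\le\det C_t\le(1+t)^{-1}$. We will also use the bound $\int_0^\infty e^{-\tau t}(1+at)^{-1}dt\le a^{-1}\log(1+a/\tau)$. These give

$$
\tfrac14\le K_{jl}\le m_j\le m_0\lesssim1.
$$

Moreover, $\sum_j(1-c_j)\le-\log\det C_t$, and $z\log^2(e^2/z)$ is increasing on $(0,1]$. So the positive semidefinite, entrywise nonnegative matrix $J$ satisfies

$$
\sum_{j,l}J_{jl}\le\int_0^\infty e^{-\tau t}\,\frac{(2+\log(1+t))^2}{1+t}\,dt\lesssim1.\tag{7}
$$

**Lemma 1.** *Let $W=\operatorname{diag}(K_{jj})+J$ and $M=\operatorname{diag}(m_j/\sqrt{m_0})$. Then $\frac14I\preceq W\preceq\Lambda I$ and $\|M\|,\|M^{-1}\|\lesssim1$. Furthermore:*

1. *If $x\in\mathbb R^D$ sums to zero, then $\mathcal I(\operatorname{diag}x)=\operatorname{diag}(Wx+\theta\mathbf 1)$ for a scalar $\theta$.*
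2. *If $X$ has zero diagonal, then $\mathcal IX$ is the entrywise product $K\circ X$, and $\|K\circ X-MXM\|\lesssim\max_{j,l}|X_{jl}|$.*

*Proof.* The bounds on $W$ and $M$ follow from the estimates above. For part 1, substitute $\sum_lc_lx_l=-\sum_l(1-c_l)x_l$ in Eq. (5) and take $\theta=\int\sum_lc_lx_l\,d\nu$.

For part 2, Eq. (5) gives $\mathcal IX=K\circ X$. The matrix $K'_{jl}=K_{jl}-m_jm_l/m_0$ is the Gram matrix in $L^2(\nu)$ of the functions $1-c_j$ with their means removed. Thus $\|K'\|_F\le\operatorname{tr}K'\le\operatorname{tr}J\lesssim1$. Finally, $K\circ X-MXM=K'\circ X$. ∎

### B.2 Concentration at all widths

Define a cutoff and a smoothed version of $\ell_w$ by

$$
\omega=(1+\tau/q)e^{-\tau/q},\qquad \ell_w^\tau=\frac1{q+\tau}-\frac{|u^\dagger Fw|^2}{(q+\tau)^2}.
$$

We have $\omega/q\le1/\tau$ and $0\le1-\omega\le\min\{1,\tau^2/q^2\}$. Treating $q\le\tau$ and $q>\tau$ separately gives

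$$
|\omega\ell_w-\ell_w^\tau|\le\frac{C\tau}{(q+\tau)^2}.\tag{8}
$$

**Lemma 2.** *With probability at least $1-N^{-D}$, for all widths, all $F$ on the sphere and all unit $w$,*

$$
\mathbb E_N[1-\omega]\lesssim\tau^2(1+V),\qquad \big\|\mathbb E_N[\omega\ell_wuu^\dagger]-\mathbb E_\star[\ell_w^\tau uu^\dagger]\big\|\le C_0\tau V+\Lambda\tau,
$$

*where $C_0$ is universal. The second bound also holds for $\|\mathbb E_N[\omega uu^\dagger/q]-\mathcal I\rho^\star\|$.*

*Proof.* The last assertion follows from the second bound by appending a zero column to $F$ and letting $w$ select it.

We use two standard facts. First, a family of sets defined by a Boolean formula in $O(1)$ polynomial inequalities of degree $O(1)$, with $O(D)$ real parameters, has VC dimension $O(D)$ [19]. For such a family, the relative deviation inequalities [20, Theorem 5.1] give

$$
|\mathbb P_N(S)-\mathbb P_\star(S)|\lesssim\tau\sqrt{\mathbb P_\star(S)}+\tau^2\quad\text{for all }S\text{ in the family},\tag{9}
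$$

with probability at least $1-N^{-D}/4$. We apply this to three families.

Second, $\mathbb E_\star e^{|h^\dagger u|^2/2}\le4$ for unit $h$. A Chernoff bound, a net on the unit sphere and a union bound over subsets give, with the same probability,

$$
\Big\|\sum_{i\in S}u_iu_i^\dagger\Big\|\lesssim D+|S|\quad\text{for all }S\subset[N].\tag{10}
$$

*The first bound.* If $\Gamma$ is an $r\times2$ standard complex Gaussian matrix, then $1-\omega=\mathbb P_\Gamma(\|(F\Gamma)^\dagger u\|^2<\tau)$. As a set of vectors $u$, this event is parametrized by $F\Gamma\in\mathbb C^{D\times2}$. Apply Eq. (9) in the form $\mathbb P_N\lesssim\mathbb P_\star+\tau^2$ and average over $\Gamma$. The claim follows from $\mathbb E_\star[1-\omega]\le4\tau^2V$.

*The second bound.* Fix a unit $h$ and let $L_0=4\log(2N)$. By Eq. (9), uniformly in $h$, at most $\Lambda D$ samples have $|h^\dagger u_i|^2>L_0$. By Eq. (10) and the exponential moment bound, $(|h^\dagger u|^2-L_0)_+$ has empirical and true means $\lesssim\tau^2$. Since $\omega\ell_w\le1/\tau$, capping $|h^\dagger u|^2$ at $L_0$ changes both means of $|h^\dagger u|^2\omega\ell_w$ by $\lesssim\tau$.

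Now let $\Gamma$ have three columns, and put $\tilde y=(F\Gamma)^\dagger u$ and $\tilde w=\Gamma^\dagger w$. The variable $\|\tilde y\|^2/q$ has density $z^2e^{-z}/2$. The part of $w$ orthogonal to $F^\dagger u$ has squared norm $q\ell_w$, and its image under $\Gamma^\dagger$ is independent of $\tilde y$. So, given $\tilde y$, the quantity $\operatorname{dist}^2(\tilde w,\mathbb C\tilde y)$ has mean $2q\ell_w$. Since $\int_{\tau/q}^\infty ze^{-z}dz=\omega$, we obtain

$$
\min\{|h^\dagger u|^2,L_0\}\,\omega\ell_w=\mathbb E_\Gamma\big[\|\tilde w\|^2f_\Gamma(u)\big],
$$

where

$$
f_\Gamma(u)=\min\{|h^\dagger u|^2,L_0\}\,\frac{\operatorname{dist}^2(\tilde w,\mathbb C\tilde y)}{\|\tilde w\|^2\|\tilde y\|^2}\,\mathbf 1\{\|\tilde y\|^2\ge\tau\}.
$$

The sets $\{f_\Gamma>t\}$ form a family of the above kind, with parameters $(h,F\Gamma,\tilde w,t)$. Integrate Eq. (9) over $0\le t\le L_0/\tau$, using Cauchy–Schwarz against $dt/t$ for $t\ge1$. This gives

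$$
|(\mathbb E_N-\mathbb E_\star)f_\Gamma|\lesssim\tau\Big(1+\sqrt{\mathbb E_\star f_\Gamma^2}\Big).
$$

We have $\mathbb E_\Gamma\|\tilde w\|^4=12$ and $\mathbb E_\Gamma f_\Gamma^2\le L_0^2\min\{\tau^{-2},q^{-2}\}$. Cauchy–Schwarz in $\Gamma$ therefore yields

$$
\big|(\mathbb E_N-\mathbb E_\star)[|h^\dagger u|^2\omega\ell_w]\big|\le\Lambda\tau(1+\sqrt V)\le\tau V+\Lambda\tau.
$$

By Eqs. (6) and (8), replacing $\omega\ell_w$ with $\ell_w^\tau$ under $\mathbb E_\star$ costs at most $C\tau V$. ∎

### B.3 Consequences of stability

The rest of the proof is deterministic. Assume the event of Lemma 2, and let $F$ be stable with $r\ge2$.

**Lemma 3.** $V\lesssim1$.

*Proof.* Let $\mu=1-\lambda_1$ and $s=1-\rho^\star_{11}$. Since $\sum_{j<l}\lambda_j\lambda_l\ge\mu/2$, we have $\det C_t\le(1+t+\mu t^2/2)^{-1}$, and hence $c_1\det C_t\le(1+t/2)^{-2}$. Also $\operatorname{tr}(C_t\rho^\star)\le c_1+s$. Equation (5) gives

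$$
V\le\Lambda+s\min\{1/\tau,\ \Lambda/\mu\}.\tag{11}
$$

It suffices to show that $s\lesssim\mu+\tau$.

We have $R_{22}\le1$. This follows from $RF=F$ if $\lambda_2>0$, and from Eq. (4) otherwise. Put $b=3\mu+\tau$ and $\phi=\mathbb E(\xi_1+b)^{-1}$. Under a weight $\xi_j\xi_2$, each $\xi_l$ with $l\ge2$ has mean at most three. Jensen's inequality, conditional on $\xi_1$, gives

$$
\mathbb E\frac{\xi_1\xi_2}{q+\tau}\ge\mathbb E\frac{\xi_1}{\xi_1+b}=1-b\phi,\qquad \mathbb E\frac{\xi_j\xi_2}{q+\tau}\ge\phi\quad(j\ge2).
$$

Thus $(\mathcal I\rho^\star)_{22}\ge1-b\phi+s(\phi-1)$. On the other hand, Lemma 2 and Eq. (11) give $(\mathcal I\rho^\star)_{22}\le R_{22}+C_0s+\Lambda\tau$. Hence

$$
s(\phi-1-C_0)\le b\phi+\Lambda\tau.
$$

As $b\to0$, $\phi\to\infty$. So if $b$ is below a universal constant, then $\phi\ge2(1+C_0)$ and $s\le2b+\Lambda\tau$. Otherwise $s\le1\le Cb$. ∎

Separate the contribution of samples near the poles by setting

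$$
B=\mathbb E_N\Big[\frac{1-\omega}{q}uu^\dagger\Big]\succeq0,\qquad G=R-B-I,\qquad \Delta=\rho^\star-\rho.
$$

**Lemma 4.** *We have $Ge_j=-Be_j$ whenever $\lambda_j>0$, and*

$$
\operatorname{tr}(B\rho)\lesssim\tau^2,\qquad\|G-\mathcal I\Delta\|\lesssim\tau,\tag{12}
$$

$$
G\preceq\Lambda(\tau+\lambda_r)I,\qquad\|B\|\lesssim\tau+\lambda_{r-1}+\|G\|.\tag{13}
$$

*Proof.* The first claim is $RF=F$. Equation (12) follows from Lemmas 2 and 3, because $\operatorname{tr}(B\rho)=\mathbb E_N[1-\omega]$ and $\mathcal I\rho=I-\tau\operatorname{diag}(m_j)$.

Choose orthonormal right singular vectors $w_1,\dots,w_r$ of $F$, and write $\ell_j=\ell_{w_j}=1/q-\lambda_j\xi_j/q^2$. The last term is absent when $\lambda_j=0$. Lemmas 2 and 3 and Eq. (6) give

$$
\mathbb E_N[\omega\ell_juu^\dagger]\succeq I+G-\Lambda(\tau+\lambda_j)I.
$$

Let $B_j=\mathbb E_N[(1-\omega)\ell_juu^\dagger]\succeq0$. Equation (4) then implies

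$$
G+B_j\preceq\Lambda(\tau+\lambda_j)I.
$$

Taking $j=r$ bounds $G$ from above. Since $\ell_{r-1}+\ell_r\ge1/q$, we also have $B\preceq B_{r-1}+B_r$, which bounds $\|B\|$. ∎

### B.4 Diagonal error

Write $\Delta=\operatorname{diag}(x)+X$, where $X$ has zero diagonal. Then $\sum_jx_j=0$ and $x_j\ge-\lambda_j$. By Lemma 1, the diagonal of $\mathcal I\Delta$ is $g=Wx+\theta\mathbf 1$. Lemma 4 gives

$$
|g_j+B_{jj}|\lesssim\tau\ \text{ if }\lambda_j>0,\qquad\sum_j\lambda_jB_{jj}\lesssim\tau^2,\qquad|g_j|\lesssim\tau\ \text{ if }\lambda_j\ge\tau.\tag{14}
$$

**Lemma 5.** *Let $\eta\ge\tau$, and assume one of the following:*

- *(I) $\lambda_r\le\eta$.*
- *(II) $\lambda_r\ge\tau$, $\ x_j\le\eta$ for all $j>r$, and $\sum_{j>r}x_j\le r\eta$.*

*Then $\|x\|_\infty\lesssim\eta$ and $\|g\|_\infty\lesssim\eta$.*

*Proof.* Put $\pi_j=\min\{1,\lambda_j/\tau\}$ and $\bar r=\sum_j\pi_j\ge1$. We first show that $\|x\|_2\lesssim\sqrt{\bar r}\,\eta$.

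In case (I), Eqs. (12) and (13) give $g_j\le\Lambda\eta$ for all $j$. Use this when $x_j\ge0$. When $x_j<0$, use Eq. (14) and $|x_j|\le\lambda_j$. Then

$$
\tfrac14\|x\|_2^2\le x^\top Wx=x^\top g\lesssim\eta\|x\|_1+\tau^2.
$$

Splitting the indices according to whether $\lambda_j\ge\tau$ gives $\|x\|_1=2\sum_j(x_j)_-\le2\sqrt{\bar r}\|x\|_2+2\bar r\tau$. The claim follows.

In case (II), $\bar r=r$ and $x_j\ge0$ for $j>r$. Let $x'$ agree with $x$ for $j>r$, be constant for $j\le r$, and sum to zero. Then $\|x'\|_2^2\le2r\eta^2$. The vector $z=x-x'$ sums to zero and is supported on $[r]$. Hence

$$
\tfrac14\|z\|_2^2\le z^\top Wz=z^\top g-z^\top Wx'\lesssim\sqrt r\,\eta\|z\|_2,
$$

which again gives the claim.

Next, Eq. (14) gives $|\pi^\top g|\lesssim\bar r\tau$. Since $\bar r\theta=\pi^\top g-\pi^\top Wx$ and $\|\pi\|_2\le\sqrt{\bar r}$, we obtain $|\theta|\lesssim\eta$.

Finally, for $a\ge\eta$, let $y_j=\operatorname{sign}(x_j)(|x_j|-a)_+$. If $y_j<0$, then $\lambda_j>\tau$, so $|g_j|\lesssim\tau$. If $y_j>0$, then $g_j\le\Lambda\eta$; in case (II) this holds because $j\le r$. So, for a factor $\Lambda_1\ge1$ independent of $a$,

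$$
y^\top Wx=y^\top(g-\theta\mathbf 1)\le\Lambda_1\eta\|y\|_1.
$$

Using $J\succeq0$ and $\|x-y\|_\infty\le a$, we also have

$$
y^\top Wx\ge\tfrac14\|y\|_2^2+\tfrac a4\|y\|_1-a\|y\|_\infty\sum_{j,l}J_{jl}.
$$

Choose $a=4\Lambda_1\eta$. Equation (7) gives $\|y\|_\infty\lesssim\eta$, so $\|x\|_\infty\lesssim\eta$. The bound on $g=Wx+\theta\mathbf 1$ follows from Eq. (7) as well. ∎

### B.5 Proof of Eq. (2)

Let $\eta=\tau+\lambda_r$. Lemmas 1 and 5(I) and Eq. (12) give $\|G-K\circ X\|\lesssim\eta$. By Eq. (13), $K\circ X\preceq\Lambda\eta I$. This matrix has zero diagonal, so its $2\times2$ principal submatrices show that $|X_{jl}|\lesssim\eta$. Lemma 1 now gives

$$
\|G-M\Delta M\|\lesssim\eta.\tag{15}
$$

In particular, $\Delta\preceq\Lambda\eta I$ and $\|G\|\lesssim\eta+\|\Delta\|$.

Let $\Pi$ project onto the $e_j$ with $\lambda_j>\eta$. Since $\Pi^\perp\Delta\Pi^\perp\succeq-\eta I$, we have $\|\Pi^\perp\Delta\Pi^\perp\|\lesssim\eta$. Every index selected by $\Pi$ is below $r$, so its eigenvalue is at least $\max\{\eta,\lambda_{r-1}\}$. By Lemma 4,

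$$
\|G\Pi\|^2=\|B\Pi\|^2\le\frac{\|B\|\operatorname{tr}(B\rho)}{\max\{\eta,\lambda_{r-1}\}}\lesssim\tau^2+\tau\|\Delta\|.
$$

Since $M$ commutes with $\Pi$, Eq. (15) gives $\|\Delta\Pi\|\lesssim\eta+\sqrt{\tau\|\Delta\|}$. Therefore $\|\Delta\|\lesssim\eta+\sqrt{\tau\|\Delta\|}$, which implies Eq. (2). Substituting back in Eq. (13) also gives

$$
\|B\|\lesssim\tau+\lambda_{r-1}.\tag{16}
$$

### B.6 Proof of Eq. (1)

If $\lambda_r<\tau$, Eq. (2) suffices. Assume $\lambda_r\ge\tau$, and let $P$ project onto $e_1,\dots,e_r$. Let $\gamma$ be the least eigenvalue of the compression of $\rho^\star$ to the range of $P$, so that $\gamma\le\sigma_r$. Put $\kappa=\|P^\perp\rho^\star P^\perp\|$.

Lemma 4 gives $\|PGP\|=\|PBP\|\lesssim\tau^2/\lambda_r\le\tau$. Taking off-diagonal parts in Eq. (12) shows that $\|K\circ PXP\|\lesssim\tau$. This also bounds the entries of $PXP$, so Lemma 1 yields

$$
\|PXP\|\lesssim\tau,\qquad\text{and hence}\qquad\min_{j\le r}\rho^\star_{jj}\le\gamma+\Lambda\tau.\tag{17}
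$$

We next compare directions inside and outside the range of $P$. For $j\le r$ and a unit vector $h$ with $Ph=0$, we claim that

$$
\mathbb E_\star\big[|h^\dagger u|^2\ell_{w_j}^\tau\big]=(\mathcal I\rho^\star)_{jj}+m_j\big(h^\dagger\rho^\star h-\rho^\star_{jj}\big).\tag{18}
$$

To see this, include $h$ in the eigenbasis and put $\bar p=\sum_l\rho^\star_{ll}\xi_l$. The function $\ell_{w_j}^\tau=\partial_{\xi_j}[\xi_j/(q+\tau)]$ does not depend on $|h^\dagger u|^2$. So the left side equals $\mathbb E[(\bar p+h^\dagger\rho^\star h)\ell_{w_j}^\tau]$. Integrating by parts in $\xi_j$, and using $m_j=\mathbb E[\xi_j/(q+\tau)]$, gives Eq. (18).

By Eq. (4) and Lemmas 2 and 3, the left side of Eq. (18) is at most $1+\Lambda\tau$. By Eq. (14), $(\mathcal I\rho^\star)_{jj}=1-\tau m_j+g_j\ge1-\Lambda\tau$. Thus $h^\dagger\rho^\star h\le\rho^\star_{jj}+\Lambda\tau$, and Eq. (17) gives

$$
\kappa\le\gamma+\Lambda\tau.\tag{19}
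$$

The $j$-th eigenvalue of $P^\perp\rho^\star P^\perp$ is at most $\min\{\kappa,\sigma_j\}$. Its trace is therefore at most $r(\kappa+\varepsilon_r)$, and Lemma 5(II) gives

$$
\|x\|_\infty\lesssim\tau+\kappa+\varepsilon_r.\tag{20}
$$

*The bound with $\sigma_r$.* Equations (17), (19) and (20) give

$$
\lambda_r\le\min_{j\le r}\rho^\star_{jj}+\|x\|_\infty\lesssim\tau+\sigma_r+\varepsilon_r.
$$

By Eq. (2), the same bound holds for $\|\Delta\|$.

*The bound with $\beta=\tau\sqrt{\sigma_{r-1}/\sigma_r}$, when $\sigma_r>0$.* Equation (2) and Weyl's inequality give $\sigma_r\lesssim\lambda_r$ and $\lambda_{r-1}\lesssim\sigma_{r-1}+\lambda_r$. By Eq. (16),

$$
\|GP\|^2=\|BP\|^2\lesssim\tau^2\lambda_{r-1}/\lambda_r\lesssim\beta^2.
$$

For $l>r$ we have $K_{lj}=m_j$, so $P^\perp(\mathcal I\Delta)P=P^\perp\rho^\star P\operatorname{diag}(m_j)$. Hence $\|P^\perp\rho^\star P\|\lesssim\beta$.

If $\kappa>0$, adjoin a top eigenvector of $P^\perp\rho^\star P^\perp$ to the range of $P$. On this $(r+1)$-dimensional space, Eq. (19) shows that the compression of $\rho^\star$ has all eigenvalues at least $\kappa-\Lambda\beta$. Thus $\kappa\le\sigma_{r+1}+\Lambda\beta$. Together with Eqs. (17) and (20), this bounds every block of $\Delta$ and gives $\|\Delta\|\lesssim\beta+\varepsilon_r$. ∎

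## Appendix C: Proof of Theorem 3

Write $\rho=FF^\dagger$, $\Delta=\rho^\star-\rho$ and $p_k=\operatorname{tr}(A_k\rho^\star)$. Since $L(F)$ is finite, $q_k=0$ implies $p_k=0$. Therefore

$$
\chi^2:=\sum_{q_k>0}\frac{(p_k-q_k)^2}{q_k}=\operatorname{tr}\big((R-I)\rho^\star\big).
$$

A 3-design is informationally complete, so it suffices to show that $\chi^2=0$. If $F$ has a nontrivial kernel, this follows from $R\preceq I$.

Otherwise, let $P$ project onto the range of $F$ and put $s=\operatorname{tr}(P^\perp\rho^\star)$. Summing Eq. (4) over an orthonormal basis of $\mathbb C^r$ gives $(r-1)R\preceq rI$. This is the inequality of [12, Lemma 1] for the present loss. Since $RP=P$, it yields

$$
\chi^2\le\frac s{r-1}.\tag{21}
$$

Suppose $s>0$. For traceless Hermitian $O$, the design identities read

$$
\sum_k(p_k-q_k)\,v_k^\dagger Ov_k=\frac{\operatorname{tr}(\Delta O)}{D+1},\qquad\sum_kq_k(v_k^\dagger Ov_k)^2=\frac{\operatorname{tr}O^2+2\operatorname{tr}(\rho O^2)}{(D+1)(D+2)}.
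$$

Choose $O=\frac12(P^\perp\rho^\star+\rho^\star P^\perp)-\frac srP$. Put $a=\|P^\perp\rho^\star P^\perp\|_F^2$, $b=\|P^\perp\rho^\star P\|_F^2$ and $z=s^2/r$. Then

$$
\operatorname{tr}(\Delta O)=a+b+z,\qquad\operatorname{tr}O^2=a+\tfrac b2+z,\qquad\operatorname{tr}(\rho O^2)\le\tfrac b4+\tfrac zr.
$$

Since $r\ge2$, Cauchy–Schwarz gives

$$
\chi^2\ge\frac{(a+b+z)^2}{a+b+2z}>a+b=\operatorname{tr}\big(P^\perp(\rho^\star)^2\big)\ge\sigma_{\min}s.
$$

This contradicts Eq. (21) when $r-1\ge1/\sigma_{\min}$. Hence $s=0$ and $\chi^2=0$.

For width one, measure a qubit in the three Pauli bases, whose six eigenvectors form a 3-design. Let $\rho^\star$ have Bloch vector $(\alpha,\alpha,\alpha)$ with $\alpha=1/\sqrt3$. Up to an additive constant, the log-likelihood of a unit Bloch vector $(t_1,t_2,t_3)$ is $\frac13\sum_j\varphi(t_j)$, where

$$
\varphi(t)=\tfrac{1+\alpha}2\log(1+t)+\tfrac{1-\alpha}2\log(1-t).
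$$

We have $\varphi'(-\alpha)=3\alpha$ and $\varphi''(-\alpha)=-\frac92$. So $-(\alpha,\alpha,\alpha)$ is a critical point on the Bloch sphere, with Hessian $\frac13(-\frac92+3)I=-\frac12I$. This state is a strict local maximum and is orthogonal to $\rho^\star$. By Theorem 1, it gives a stable fixed point. ∎
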